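# Random Multi-Head Attention Prevents Oversmoothing for Exponentially Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based graph neural networks (GNNs) are known to oversmooth when products of their weight matrices stay bounded. We prove that the outcome reverses for Gaussian weights and sufficiently sharp attention. Our networks have finite width, $H$ softmax heads and no skip connections. The activation is either tanh with any gain above one, or any non-affine Lipschitz function, such as ReLU or GELU, followed by LayerNorm. On every graph of large enough minimum degree, dot-product attention drives separated inputs to nearly orthogonal representations and keeps them there for $e^{\Omega(H)}$ layers. We prove corresponding results for Graph Attention Networks on graphs with small neighborhood overlaps or large girth. On dense graphs, with enough heads, the representations keep full rank with an almost maximal smallest singular value. These graphs include expanders and complete graphs, where graph convolution oversmooths fastest. For tanh we prove matching converses for the gain, the order of the attention scale on complete graphs, and the depth $e^{\Theta(H)}$.

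## 1 Introduction

A deep GNN *oversmooths* when the representations of its nodes become indistinguishable. For a graph convolutional network (GCN) the cause is spectral. Each layer contracts differences between nodes by the second eigenvalue modulus $\lambda$ of the graph, and weights of gain $s<1/\lambda$ cannot undo this [2].

Attention lets nodes choose among their neighbors, and it was hoped that this would remove the problem. Wu, Ajorlou, Wu and Jadbabaie [1] showed that it does not when the products $|W^{(0)}|\cdots|W^{(t)}|$ are bounded, under further conditions on the activation. Their assumption excludes standard Gaussian weights, and in their regime the GCN collapses too. This leaves the comparison that motivated the question:

> With the same generic weights, can attention prevent oversmoothing on a graph where convolution cannot?

We show that it can. A sharp attention head makes each node copy one neighbor instead of averaging over all of them. Different heads copy different neighbors. A layer therefore acts on a pair of nodes like one step of two random walkers, and separation is destroyed when the walkers meet. The activation supplies a weak repulsion. Spectral contraction overwhelms this repulsion, but rare meetings do not.

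The main difficulty is that the walkers are neither independent nor uniform. Their joint law depends on the current representations, so it must be controlled uniformly over all geometries that the network may visit.

**Our contributions are as follows.**

- We prove that random multi-head attention prevents oversmoothing, in scale-invariant measures, for exponentially many layers in the number of heads (Theorem 1). For $N$ nodes and depth $T$, it is enough to have $O(\log(NT))$ heads. The spectrum of the graph plays no role.
- On dense graphs, including the complete graph of a transformer, we prove that the cosine matrix of the representations keeps its smallest eigenvalue above $1-\varepsilon$, given nearly linearly many heads (Theorem 2). A linear readout can then fit every labeling of the nodes.
- For tanh, we prove that the requirements on the heads, the gain and the attention scale cannot be dropped (Theorem 3). On a fixed graph covered by Theorem 1, with $1<s<1/\lambda$, the GCN oversmooths at a depth independent of the width. The attention network oversmooths at depth $e^{\Theta(H)}$.

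## 2 Related Work

**Oversmoothing in GNNs.** Exponential oversmoothing under weight bounds is proved in [2] for GCNs and in [1] for attention. Pure self-attention can collapse doubly exponentially [3]. Scale-invariant collapse is proved in [6, 7] for linear networks, and in [7] for nonnegative weights. Epping et al. [8] identify a non-oversmoothing phase of infinitely wide GCNs above a graph-dependent weight variance. No such phase exists on the complete graph, where one convolution makes all nodes equal.

**Attention that avoids collapse.** Specially chosen value matrices can prevent collapse in the presence of LayerNorm [9], or of LayerNorm and skip connections [11]. A designed attention rule does so on block models with a strong signal [10]. Ayday et al. [12] find structural advantages of graph attention in a Gaussian process limit. Clustering thresholds for random residual transformers are studied in [17, 18]. Our results concern finite networks with independent Gaussian weights, general masks and no skip connections.

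**Signal propagation.** The repulsion caused by a nonlinearity is the chaotic phase of Poole et al. [13]. For networks with LayerNorm, Joudaki et al. [14] quantify it through Hermite coefficients, and we use the same device. Cowsik et al. [15] and Giorlandino and Goldt [16] give mean-field analyses of transformers. The latter is closest to our mechanism. Through the random energy model, it identifies $\sqrt{\log N}$ as the scale at which attention concentrates on few tokens. These analyses follow a typical similarity between tokens under full attention. We control every pair, from arbitrary separated inputs, with errors that do not accumulate over depth.

Two further ideas are borrowed. The use of hypercontractivity to show that a Gaussian maximizer is unstable follows Chatterjee [19]. The two-walker picture is modeled on the duality between the voter model and coalescing walks [26].

## 3 Problem Setup

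### 3.1 Notations

A graph on $[N]$ is given by neighborhoods $\mathcal N_i\subseteq[N]$. Unless stated otherwise, it may be directed and may have self-loops. Put $k=\min_i|\mathcal N_i|$ and $\Delta=\max_i|\mathcal N_i|$, and assume $k\ge2$. The complete graph has $\mathcal N_i=[N]$.

For $X\in\mathbb R^{N\times d}$ with rows $X_i$, let
$$\Sigma=\frac{XX^\top}{d},\qquad q_i=\Sigma_{ii},\qquad c_{ij}=\frac{\Sigma_{ij}}{\sqrt{q_iq_j}},\qquad u_{ij}=1-|c_{ij}|,\qquad D_{ij}=\frac{|X_i-X_j|^2}{d}.$$
Thus $c_{ij}$ is a cosine similarity, and $u_{ij}$ measures how far two rows are from being collinear. The letter $Z$ denotes a standard Gaussian.

### 3.2 Graph attention mechanism

A head of dimension $m$ computes values $V=XW$. The matrix $W\in\mathbb R^{d\times m}$ has independent $\mathsf N(0,s^2/d)$ entries, and $s>0$ is the *gain*. We consider two score functions.

- **Dot-product attention** [5]. Here $e_{il}=\langle Q_i,K_l\rangle/\sqrt m$, with $Q=XW_Q$ and $K=XW_K$. The matrices $W_Q,W_K\in\mathbb R^{d\times m}$ have independent $\mathsf N(0,1/d)$ entries.
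- **Graph Attention Network (GAT)** [4]. Here $e_{il}=\psi(\langle a,V_i\rangle+\langle a',V_l\rangle)$, with $a,a'\sim\mathsf N(0,I_m/m)$. The function $\psi$ is LeakyReLU with negative slope $\alpha\in(0,1]$. As in [4], scores and values share $W$.

The aggregation operator is
$$P_{il}=\frac{\exp(\beta e_{il})}{\sum_{n\in\mathcal N_i}\exp(\beta e_{in})}\quad(l\in\mathcal N_i),\qquad P_{il}=0\quad(l\notin\mathcal N_i).$$
The *attention scale* $\beta$ can be absorbed into the variance of the score parameters. Taking $\beta=0$ gives the random walk GCN.

### 3.3 Attention-based GNNs

A layer concatenates $H$ heads, as in the hidden layers of [4]:
$$Y=\big[\sigma(P_1XW_1)\ \cdots\ \sigma(P_HXW_H)\big]\in\mathbb R^{N\times Hm}.$$
Its output $X'$ is either $Y$ or $\mathrm{LN}(Y)$. LayerNorm subtracts from each row its mean and rescales the row to mean square one. A constant row is sent to zero. All parameters are independent, within and across heads and layers. We write $X^{(t)}$ for the output of $t$ layers.

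### 3.4 Measure of oversmoothing

The measure of [1] is $\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F$. It can be large merely because $X$ is large. We therefore prove lower bounds for $\mu(X)/\|X\|_F$, used in [6], and for the numerical rank $\mathrm{NumRank}(X)=\|X\|_F^2/\|X\|_2^2$, used in [7]. Since $\mu(X)^2=\|X\|_F^2-|\mathbf 1^\top X|^2/N$,
$$\frac{\mu(X)^2}{\|X\|_F^2}\ge1-\frac1{\mathrm{NumRank}(X)}.\tag{1}$$

### 3.5 Assumptions

The assumptions involve a separation $\delta\in(0,1/2]$ and a large constant $A$.

**B1 (graph).** One of the following holds.

- (a) Attention is dot-product and $k\ge A$.
- (b) Attention is of either type, $k\ge A$, and $|\mathcal N_i\cap\mathcal N_j|\le k^{\delta/2}$ for $i\ne j$.
- (c) Attention is of either type, and the graph is undirected, has no self-loops and has girth at least $A$.

**B2 (activation).** One of the following holds.

- (T) $\sigma=\tanh$, $s>1$ and $X'=Y$.
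- (L) $\sigma$ is Lipschitz and not affine, $s>0$ and $X'=\mathrm{LN}(Y)$.

In case (L) put $q_*=1$. In case (T) let $\Phi(q)=\mathbb E\tanh^2(s\sqrt qZ)$. This function is increasing, and $\Phi(q)/q$ decreases strictly from $s^2$ to $0$. Let $q_*\in(0,1)$ be its unique positive fixed point.

**B3 (input).** $X^{(0)}$ has $q_i=q_*$ for all $i$, and $u_{ij}\ge\delta$ for all $i\neq j$.

**B4 (heads).** $\beta\ge A\sqrt{\log\Delta}$ and $m\ge A\log\Delta$.

The constant $A$ will not depend on the graph. So B1(a) covers both bounded-degree graphs and complete graphs, and B1(c) allows degrees as small as two. Case (L) includes ReLU, LeakyReLU, GELU, SiLU and ELU.

Unless stated otherwise, $C$ and $O(\cdot)$ denote constants depending only on $\sigma,s,\alpha$.

## 4 Main Results

We first show that a head essentially selects one neighbor (Section 4.1). We then express a layer through a pair of selections (Section 4.2), and show that the selections rarely bring two nodes together (Section 4.3). The theorems follow in Section 4.4, and Section 4.5 compares them with the GCN. Proofs are in the appendices.

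Call $X$ *$\omega$-normalized* if $|q_i-q_*|\le\omega q_*$ for all $i$. Call it *locally $\delta'$-separated* if $u_{ln}\ge\delta'$ whenever $l\ne n$ lie in a common neighborhood. For $\frac1{10}$-normalized $X$,
$$D_{ln}\ge2\sqrt{q_lq_n}\,(1-c_{ln})\ge1.8\,q_*u_{ln}.\tag{2}$$

### 4.1 Attention heads as random selections

Fix $X$ and one head. Define
$$G^i=\frac{KQ_i}{|Q_i|},\quad r_i=\frac{|Q_i|}{\sqrt m}\quad\text{(dot-product)},\qquad\quad G^i=\frac{Va'}{s|a'|},\quad r_i=\alpha s|a'|\quad\text{(GAT)}.$$
In both cases $G^i\sim\mathsf N(0,\Sigma)$ is independent of $r_i$. The *selection* of node $i$ is
$$f(i)=\arg\max_{l\in\mathcal N_i}G^i_l.$$
It is almost surely unique when $X$ is locally separated, and
$$e_{if(i)}-e_{il}\ge r_i\big(G^i_{f(i)}-G^i_l\big)\qquad(l\in\mathcal N_i).\tag{3}$$

**Lemma 1.** *If $X$ is $\frac1{10}$-normalized and locally $\delta'$-separated, and $m\ge3$, then*
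$$\mathbb E\big[1-P_{if(i)}\big]\le\frac{C\sqrt{\log\Delta}}{\beta\delta'}.$$

### 4.2 One layer as a step of two walkers

Let $\hat\sigma(z)=\sigma(s\sqrt{q_*}\,z)$ and $\nu=\operatorname{Var}\hat\sigma(Z)>0$. For standard Gaussians $Z,Z'$ with correlation $c$, the Hermite expansion gives
$$\Gamma(c):=\frac{\operatorname{Cov}(\hat\sigma(Z),\hat\sigma(Z'))}{\nu}=\sum_{n\ge1}w_nc^n,\qquad w_n\ge0,\quad\sum_nw_n=1.$$
Since $\sigma$ is not affine, $\kappa:=1-w_1$ is positive. From $|\Gamma(c)|\le(1-\kappa)|c|+\kappa c^2$ we obtain
$$1-|\Gamma(c)|\ge\varphi(1-|c|),\qquad\varphi(u):=u+\kappa u(1-u).\tag{4}$$
The function $\varphi$ is increasing on $[0,1]$.

**Lemma 2.** *Assume B2. For all $\eta,\delta'\in(0,1)$ there are $0<\omega\le\min(\eta,\frac1{10})$ and $A$, depending only on $\eta,\delta',\sigma,s,\alpha$, such that the following holds under B4. If $X$ is $\omega$-normalized and locally $\delta'$-separated, then with probability at least $1-4N^2e^{-H/A}$ the output $X'$ is $\omega$-normalized and*
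$$\big|c'_{ij}-\mathbb E\,\Gamma(c_{f(i)f(j)})\big|\le\eta\qquad\text{for all }i,j.$$

Together with (4), this gives the inequality that drives the paper:
$$u'_{ij}\ \ge\ \mathbb E\,\varphi\big(u_{f(i)f(j)}\big)-\eta.\tag{5}$$
Separation grows logistically, is transported by the walk $(i,j)\mapsto(f(i),f(j))$, and vanishes when the walkers meet.

### 4.3 The walkers rarely meet

The next lemma provides one test function that works for every separated geometry.

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and $R=\lceil4/\varepsilon\rceil$. There is $A=A(\varepsilon,\delta)$ such that, under B1 and B4, some function $h:[N]^2\to\{0\}\cup[1/R,1]$ that vanishes on the diagonal has the following properties.*

1. *$h(l,n)>0$ whenever $l\ne n$ lie in a common neighborhood.*
2. *$h(i,j)=1$ for all $i\neq j$ in cases (a) and (b), and for all $i,j$ at distance greater than $R$ in case (c).*
3. *For every $\frac1{10}$-normalized $X$ with $u\ge\delta h$ entrywise,*
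$$\mathbb E\,h(f(i),f(j))\ge(1-\varepsilon)\,h(i,j)\qquad\text{for all }i,j.$$

In case (a), distinct queries rarely have the same best key. In case (b), the best key rarely lies in the small overlap of two neighborhoods. In case (c), no neighbor is selected with probability above $1/2$, so nearby walkers cannot drift toward each other.

### 4.4 Main Theorems

**Theorem 1 (attention prevents oversmoothing).** *For all $\gamma,\delta\in(0,1/2]$ there is $A=A(\gamma,\delta,\sigma,s,\alpha)$ such that, under B1–B4, the following holds for every $T$. With probability at least $1-4N^2Te^{-H/A}$, at every depth $A\le t\le T$,*
$$\mathrm{NumRank}(X^{(t)})\ge\frac1{3\gamma},\qquad\frac{\mu(X^{(t)})^2}{\|X^{(t)}\|_F^2}\ge1-3\gamma,\qquad0.9\,q_*\le q^{(t)}_i\le1.1\,q_*.$$
*On the same event and at the same depths, $|c^{(t)}_{ij}|\le\gamma$ for all $i\ne j$ in cases (a) and (b). In case (c), this bound holds for each $i$ and all but at most $\gamma N$ nodes $j$.*

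**Remark 1 (infinite depth).** The proof proceeds one layer at a time and allows the number of heads to vary. If layer $t\geq1$ has at least $A\log(8N^2t^2/p)$ heads, the conclusion holds at all depths $t\ge A$ with probability at least $1-p$.

**Remark 2 (GAT and dot-product attention differ).** In GAT, the vector $G^i$ does not depend on $i$. This is the static ranking observed in [20]. If $\mathcal N_i=\mathcal N_j$, then $f(i)=f(j)$, and Lemma 2 gives $c'_{ij}\ge1-\eta$. So case (a) is false for GAT.

Small pairwise cosines do not imply full rank when $N\gg1/\gamma$. On dense graphs, the sensitivity of the selection to the query gives this stronger property.

**Theorem 2 (full rank).** *For all $\varepsilon,\theta\in(0,1)$ and $\delta\in(0,1/2]$ there is $A=A(\varepsilon,\theta,\delta,\sigma,s)$ such that the following holds under B1(a) and B2–B4, provided $k\ge N^\theta$. With probability at least*
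$$1-9N^2T\exp\Big(-\frac{H}{AN\log^2N}\Big),$$
*the cosine matrix $(c^{(t)}_{ij})$ has smallest eigenvalue at least $1-\varepsilon$ at every depth $A\le t\le T$.*

The largest possible value of this eigenvalue is one. At each of these depths, every label vector in $\{\pm1\}^N$ equals $X^{(t)}w$ for some $w$ with $|w|^2\le N/(0.9(1-\varepsilon)q_*Hm)$. The required width is optimal up to logarithmic factors, since rank $N$ needs width $N$.

We now turn to the converses. For a connected, non-bipartite, undirected graph, let $P_0$ be the random walk matrix, $\pi$ its stationary distribution and $\lambda<1$ its second largest eigenvalue modulus.

**Theorem 3 (converses).** *Let $\sigma=\tanh$ and $X'=Y$.*

1. *(Heads.) Suppose the graph is connected, non-bipartite and undirected, and $s\lambda<1$. For either attention type and any $\beta>0$, there are $C_1$ and $\varrho<1$, independent of $H$, $m$ and the input, and a random depth $\tau$, such that almost surely*
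$$\mu(X^{(\tau+n)})^2\le C_1Hm\,\varrho^n\quad\text{for all }n\ge0,\qquad\text{and}\qquad\mathbb E\tau\le e^{C_1H}.$$
2. *(Gain.) If $s<1$ and $m\ge C\log N$, then $\mathbb E\mu(X^{(t)})^2\to0$ exponentially, for every graph and every $\beta$.*
3. *(Scale.) Take dot-product attention on the complete graph, with $s>1$, orthogonal inputs with $q_i=q_*$, and $m\ge C\log N$. If $\beta\le\frac18\sqrt{\log N}$, then with probability tending to one as $N\to\infty$, uniformly in $H$,*
$$\max_{i,j}D^{(t)}_{ij}\le N^{-\frac15(3/2)^{t-1}}\qquad\text{for all }t\ge1.$$

On the complete graph, multiplying $\beta$ by a constant therefore takes a sufficiently wide network from doubly exponential collapse to full rank.

### 4.5 Comparison with the GCN

For a matrix $X$ with $d$ columns, define
$$\mathcal E(X)=\frac1{2d}\sum_{i,j}\pi_i\pi_j|X_i-X_j|^2.$$
This is the average $\pi$-variance of the columns, so $\pi_{\min}\,\mu(X)^2/d\le\mathcal E(X)\le\pi_{\max}\,\mu(X)^2/d$. The following baseline is the argument of [2], averaged over the weights.

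**Proposition 1.** *For $\sigma=\tanh$, $X'=Y$ and $\beta=0$, at every width,*
$$\mathbb E\,\mathcal E(X^{(t)})\le(s\lambda)^{2t}\,\mathcal E(X^{(0)}).$$

Fix $1<s<1/\lambda$, and fix a graph and a scale $\beta$ covered by Theorem 1. The GCN oversmooths at the rate $s\lambda$, however wide it is. With the same value weights, the attention network oversmooths at depth $e^{\Theta(H)}$, by Theorems 1 and 3(1).

Large complete graphs are examples for every $s>1$, since they have $\lambda=0$. Large non-bipartite $(p+1)$-regular Ramanujan graphs of logarithmic girth [25] are examples for both attention types whenever $1<s<(p+1)/(2\sqrt p)$. Along these families, attention lowers the critical gain from at least $1/\lambda$ to $1$.

None of this contradicts [1], whose bound on the weight products is not assumed here.

## 5 Conclusion

With generic weights, attention can prevent oversmoothing on the graphs where convolution oversmooths fastest. It replaces spectral contraction by the meeting of two walkers, and a fixed amount of nonlinearity compensates for sufficiently rare meetings. The number of heads needed grows only logarithmically with depth.

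The results concern the forward pass at initialization. They do not address trainability or generalization, and the constants in our proofs are far larger than practical model sizes. They do not cover causal masks or ReLU without normalization. It remains open to locate the exact transition in $\beta$, and to characterize the low-degree graphs with short cycles on which attention prevents oversmoothing.

## References

1. X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS 2023.
2. K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR 2020.
3. Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML 2021.
4. P. Veličković et al. Graph attention networks. ICLR 2018.
5. A. Vaswani et al. Attention is all you need. NeurIPS 2017.
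6. Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy, P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762.
7. K. Zhang, P. Deidda, D. Higham, F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? arXiv:2502.04591.
8. B. Epping, A. René, M. Helias, M. Schaub. Graph neural networks do not always oversmooth. NeurIPS 2024.
9. X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS 2024.
10. Z. Ma et al. Graph attention is not always beneficial. arXiv:2412.15496.
11. P. Súkeník, C. López Amado, C. Lampert, M. Mondelli. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453.
12. N. Ayday, L. Yang, D. Ghoshdastidar. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569.
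13. B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.
14. A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. NeurIPS 2023.
15. A. Cowsik, T. Nebabu, X.-L. Qi, S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. Preprint, 2024.
16. A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. Preprint, 2025.
17. L. Fedorov, M. Sander, R. Elie, P. Marion, M. Laurière. Clustering in deep stochastic transformers. arXiv:2601.21942.
18. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
19. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
20. S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? ICLR 2022.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
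22. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
23. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
24. T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. Far East J. Theor. Stat., 2014.
25. A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
26. T. Liggett. *Interacting Particle Systems*. Springer, 1985.

## Appendix A. Basic Facts about Gaussian Vectors and Concentration

**F1 (maxima [21]).** Let $G_1,\dots,G_n$ be jointly Gaussian and centered, with variances at most $v$. Then $\mathbb E\max G_l\le\sqrt{2v\log n}$ and $\mathbb E\max G_l^2\le Cv\log(2n)$. The maximum deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/(2v)}$.

**F2 (Sudakov–Fernique [21]).** If centered Gaussian vectors satisfy $\mathbb E(G_l-G_n)^2\ge\mathbb E(G'_l-G'_n)^2$ for all $l,n$, then $\mathbb E\max G_l\ge\mathbb E\max G'_l$. The expected maximum of $k$ independent standard Gaussians is $(1+o(1))\sqrt{2\log k}$.

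**F3 (correlated Gaussians [22, Ch. 11]).** Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. The orthonormal Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_J(\xi)\mathrm{He}_{J'}(\xi')=\rho^{|J|}\mathbf 1_{J=J'}$. Hypercontractivity gives
$$\mathbb P(\xi\in S,\ \xi'\in S')\le\big(\mathbb P(\xi\in S)\,\mathbb P(\xi'\in S')\big)^{1/(1+|\rho|)}.$$

**F4 (Bernstein [21]).** An average of $n$ independent variables of bounded sub-exponential norm deviates from its mean by $x$ with probability at most $2e^{-n\min(x,x^2)/C}$. Applying this to $|Q_i|^2$, $|Q_j|^2$ and $\langle Q_i,Q_j\rangle$ shows that the cosine $\rho_{ij}$ of $Q_i$ and $Q_j$ satisfies
$$\mathbb P(|\rho_{ij}-c_{ij}|>x)\le6e^{-mx^2/C}\qquad(0<x<1).\tag{6}$$

**F5 (matrix Chernoff [23]).** Let $M_1,\dots,M_H$ be i.i.d. positive semidefinite $N\times N$ matrices of norm at most $L$, with $\mathbb EM_1\succeq bI$. Their average is $\succeq(1-\varepsilon)bI$ except with probability at most $Ne^{-\varepsilon^2bH/(2L)}$.

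**F6 (Gaussian correlation [24]).** Under a centered Gaussian measure, an intersection of symmetric convex sets has probability at least the product of their probabilities.

## Appendix B. Proof of Lemma 1

Condition on $r_i$ and write $G=G^i$ and $b=\beta r_i$. Let $p$ be the softmax of $(bG_l)_{l\in\mathcal N_i}$. By (3),
$$P_{if(i)}\ge\max_lp_l\ge\sum_lp_l^2.$$
Since $\partial p_l/\partial G_n=b\,p_l(\mathbf 1_{l=n}-p_n)$, Gaussian integration by parts and (2) give
$$\mathbb E\sum_lp_lG_l=\frac b2\,\mathbb E\sum_{l,n}p_lp_nD_{ln}\ge0.9\,b\,q_*\delta'\ \mathbb E\Big[1-\sum_lp_l^2\Big].$$
By F1, the left side is at most $\sqrt{2.2\,q_*\log\Delta}$. Hence
$$\mathbb E[1-P_{if(i)}\mid r_i]\le\frac{C\sqrt{\log\Delta}}{\beta r_i\delta'}.$$
Finally, $r_i^2$ is a constant, bounded below, times $\chi^2_m/m$. Since $\mathbb E[m/\chi_m^2]\le3$ for $m\ge3$, we have $\mathbb E[1/r_i]\le C$. ∎

## Appendix C. Proof of Lemma 2

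Fix a head and a coordinate vector $\mathbf e\in\mathbb R^m$. Put $v=V\mathbf e$, $z=Pv$ and $y=\sigma(z)$. The law of $y$ is the same for all heads and coordinates.

**Step 1: decoupling values from scores.** We construct $\tilde v\sim\mathsf N(0,s^2\Sigma)$ that is independent of $(P,f)$ and close to $v$. For dot-product attention, take $\tilde v=v$.

For GAT, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(a,a')$, and let $\tilde V$ be an independent copy of $V$. Set
$$\tilde v=V(I-\Pi)\mathbf e+\tilde V\Pi\mathbf e.$$
The pair $(P,f)$ is determined by $(a,a',V\Pi)$. Conditionally on these variables, $\tilde v$ has law $\mathsf N(0,s^2\Sigma)$, which proves independence.

Moreover $v-\tilde v=|\Pi\mathbf e|\,g$, where $g\sim\mathsf N(0,2s^2\Sigma)$ is independent of $(a,a')$. The variable $|\Pi\mathbf e|\le1$ is distributed as the length of two coordinates of a uniform unit vector. So it has second moment $2/m$ and sub-Gaussian norm $O(m^{-1/2})$. Put $g_*=\max_{l\in\mathcal N_i}|g_l|$. Then
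$$\max_{l\in\mathcal N_i}|v_l-\tilde v_l|=|\Pi\mathbf e|\,g_*\le|\Pi\mathbf e|\,\mathbb Eg_*+(g_*-\mathbb Eg_*)_+.$$
By the equality and F1, this maximum has second moment $O(\log\Delta/m)$. By the inequality, F1 and B4, it has sub-Gaussian norm $O(1)$.

Given $P$, the variable $(P\tilde v)_i$ is a centered Gaussian of variance at most $1.1s^2q_*$. Hence $z_i$ and $y_i$ have sub-Gaussian norm $O(1)$.

**Step 2: moments.** Given $(P,f)$, the difference $(P\tilde v)_i-\tilde v_{f(i)}$ is a centered Gaussian with standard deviation at most $C(1-P_{if(i)})$. Lemma 1 and Step 1 give
$$\|z_i-\tilde v_{f(i)}\|_{L^2}\le C\zeta,\qquad\zeta^2:=\frac{\sqrt{\log\Delta}}{\beta\delta'}+\frac{\log\Delta}m\le\frac2{A\delta'}.\tag{7}$$
Let $Z_l=\tilde v_l/(s\sqrt{q_l})$. These are standard Gaussians with correlations $c_{ln}$, independent of $f$. Since $X$ is $\omega$-normalized and $\sigma$ is Lipschitz,
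$$\|y_i-\hat\sigma(Z_{f(i)})\|_{L^2}\le C(\zeta+\omega).\tag{8}$$
Conditioning on $f$ yields, for all $i,j$ including $i=j$,
$$\mathbb Ey_i=\mathbb E\hat\sigma(Z)+O(\zeta+\omega),\qquad\operatorname{Cov}(y_i,y_j)=\nu\,\mathbb E\Gamma(c_{f(i)f(j)})+O(\zeta+\omega).\tag{9}$$
In case (T) we have $\mathbb E\hat\sigma(Z)=0$, and (7) also gives
$$\mathbb Ey_i^2=\mathbb E\,\Phi(q_{f(i)})+O(\zeta).\tag{10}$$

**Step 3: concentration.** The average of $y_i$, or of $y_iy_j$, over the coordinates of one head has sub-exponential norm $O(1)$, by the triangle inequality. The heads are independent. So for $x\in(0,1)$, F4 shows that all averages of $y_i$ and $y_iy_j$ over the whole layer are within $x$ of their means, except with probability $4N^2e^{-Hx^2/C}$.

The cosine $c'_{ij}$ is the empirical correlation of rows $i$ and $j$ of $Y$, centered in case (L) and uncentered in case (T). On the event above, (9) gives
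$$c'_{ij}=\mathbb E\Gamma(c_{f(i)f(j)})+O(\zeta+\omega+x),$$
provided $\zeta+\omega+x$ is small.

First choose $\omega\le\min(\eta,\frac1{10})$ so that its contribution is at most $\eta/2$. In case (T), $\Phi$ maps $[(1-\omega)q_*,(1+\omega)q_*]$ into a compact subinterval of its interior. By (10), $X'$ is therefore $\omega$-normalized once $\zeta$ and $x$ are small in terms of $\omega$. In case (L), the empirical variances are positive and $q_i'=1$. Choosing $x$ small and then $A$ large completes the proof. ∎

## Appendix D. Proof of Lemma 3

### D.1 Selections avoid small sets

Suppose $X$ is $\frac1{10}$-normalized, $u_{ln}\ge\delta$ for all $l\ne n$, and $k$ exceeds an absolute constant. We claim that
$$\mathbb P(f(i)\in S)\le2k^{-\delta/150}\qquad\text{whenever }|S|\le k^{\delta/2}.\tag{11}$$
We may assume $\emptyset\neq S\subseteq\mathcal N_i$. Put $L=q_*\delta\log k$. By (2), F2 lets us compare $G^i$ with independent Gaussians of variance $0.9q_*\delta$. Together with F1, this gives
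$$\mathbb E\max_{l\in\mathcal N_i}G^i_l\ge\sqrt{1.71L},\qquad\mathbb E\max_{l\in S}G^i_l\le\sqrt{1.1L}.$$
The gap exceeds $\sqrt L/4$. If $f(i)\in S$, the two maxima are equal. Then either the first is $\sqrt L/8$ below its mean or the second is $\sqrt L/8$ above its mean. By F1, each event has probability at most $\exp(-L/(140.8q_*))$. This proves (11).

### D.2 Cases (a) and (b)

Take $h(i,j)=\mathbf 1_{i\ne j}$. Properties 1 and 2 are immediate. Property 3 says that $\mathbb P(f(i)=f(j))\le\varepsilon$ for $i\ne j$.

In case (b), apply (11) to $S=\mathcal N_i\cap\mathcal N_j$ and take $A$ large.

In case (a), represent $K=\Sigma^{1/2}\Xi$, where $\Xi\in\mathbb R^{N\times m}$ is standard Gaussian and independent of $Q$. Then
$$G^i=\Sigma^{1/2}\xi^i,\qquad\xi^i=\Xi Q_i/|Q_i|.\tag{12}$$
Given $Q$, the vectors $\xi^i,\xi^j$ are standard Gaussian with cross-covariance $\rho_{ij}I$. The probabilities $p_l=\mathbb P(f(i)=l\mid Q)$ and $p'_l=\mathbb P(f(j)=l\mid Q)$ do not depend on $Q$. By (11), they are at most $2k^{-\delta/150}$.

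If $|\rho_{ij}|\le1-\delta/2$, then $1/(1+|\rho_{ij}|)\ge\frac12+\frac\delta8$. In that case F3 and Cauchy–Schwarz give
$$\mathbb P(f(i)=f(j)\mid Q)\le\sum_l(p_lp'_l)^{\frac12+\frac\delta8}\le\big(2k^{-\delta/150}\big)^{\delta/4}.$$
By (6), the condition on $\rho_{ij}$ fails with probability at most $6e^{-m\delta^2/C}$. The sum of these two bounds is at most $\varepsilon$ for large $A$.

### D.3 Case (c)

Assume the girth is at least $R+6$, and let
$$h(i,j)=\frac{\min\{(\operatorname{dist}(i,j)-1)_+,\,R\}}R.$$
Distinct neighbors of a node are at distance two, so properties 1 and 2 hold.

Property 3 is trivial when $h(i,j)=0$. One step changes the distance by at most two, and so lowers $h$ by at most $2/R$. This proves property 3 when $h(i,j)\ge1/2$, because $4/R\le\varepsilon$.

In the remaining case, $\ell=\operatorname{dist}(i,j)$ satisfies $2\le\ell<R/2+1$. Fix a shortest path from $i$ to $j$. Put $\epsilon_i=-1$ if $f(i)$ is the neighbor of $i$ on this path, and $\epsilon_i=1$ otherwise. Define $\epsilon_j$ in the same way.

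Shortening or extending the path at its ends gives a non-backtracking walk from $f(i)$ to $f(j)$ of length $\ell+\epsilon_i+\epsilon_j$. This length is less than half the girth, so the walk is a shortest path. Since $\ell+1\le R$,
$$h(f(i),f(j))\ge\frac{\ell+\epsilon_i+\epsilon_j-1}R.$$
For any $l\in\mathcal N_i$, choose another $n\in\mathcal N_i$. The difference $G^i_l-G^i_n$ is a nondegenerate centered Gaussian, so $\mathbb P(f(i)=l)\le1/2$. Hence $\mathbb E\epsilon_i\ge0$, and likewise $\mathbb E\epsilon_j\ge0$. It follows that $\mathbb Eh(f(i),f(j))\ge h(i,j)$, whatever the dependence between the two selections. ∎

## Appendix E. Proof of Theorem 1

Apply Lemma 3 with $\varepsilon=\kappa\gamma/8$ to obtain $R$ and $h$. Apply Lemma 2 with $\delta'=\delta/R$ and $\eta=\kappa\gamma\delta/(4R)$ to obtain $\omega$. Define
$$b_0=\delta,\qquad b_{t+1}=\min\{1-\gamma,\ (1+\kappa\gamma/2)b_t\}.$$
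Let $\mathcal I_t$ be the event that $X^{(t)}$ is $\omega$-normalized and $u^{(t)}\ge b_th$ entrywise. By B3, $\mathcal I_0$ holds.

Suppose $\mathcal I_t$ holds. Since $b_t\ge\delta$, both lemmas apply to $X^{(t)}$. The function $\varphi$ is increasing, and $\varphi(u)\ge(1+\kappa\gamma)u$ on $[0,1-\gamma]$. So on the event of Lemma 2, inequality (5) gives
$$
\begin{aligned}
u^{(t+1)}_{ij}&\ge(1+\kappa\gamma)\,b_t\,\mathbb Eh(f(i),f(j))-\eta\\
&\ge(1+\kappa\gamma)(1-\varepsilon)\,b_th(i,j)-\eta\\
&\ge\big(1+\tfrac34\kappa\gamma\big)b_th(i,j)-\eta.
\end{aligned}
$$
If $h(i,j)>0$, then $\eta\le\frac14\kappa\gamma\,b_th(i,j)$, and so $u^{(t+1)}_{ij}\ge b_{t+1}h(i,j)$. If $h(i,j)=0$, this inequality is trivial.

Thus $\mathcal I_{t+1}$ fails with conditional probability at most $4N^2e^{-H/A}$. A union bound gives $\mathcal I_0,\dots,\mathcal I_T$ with the stated probability.

For $t\ge3\log(1/\delta)/(\kappa\gamma)$ we have $b_t=1-\gamma$. At these depths, $|c^{(t)}_{ij}|\le\gamma$ whenever $h(i,j)=1$.

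We check that, for large $A$, each $i$ has at most $\gamma N$ nodes $j$ with $h(i,j)<1$. In cases (a) and (b), the only such node is $i$, and $N\ge A\ge1/\gamma$.

In case (c), let $R'=\lceil(R+1)/\gamma\rceil$ and take $A>2R'$. Consider the spheres around $i$. A node at distance less than $R'$ has a neighbor in the next sphere, since its degree is at least two and there are no short cycles. Each such neighbor has a unique predecessor. The sizes of the spheres are therefore nondecreasing up to radius $R'$. So the ball of radius $R$ has at most $N(R+1)/(R'+1)\le\gamma N$ nodes.

In all cases $\sum_j|c^{(t)}_{ij}|\le2\gamma N$. Hence $\|\Sigma^{(t)}\|_2\le2.2\gamma q_*N$, while $\operatorname{tr}\Sigma^{(t)}\ge0.9q_*N$. This gives $\mathrm{NumRank}(X^{(t)})\ge1/(3\gamma)$, and (1) gives the bound on $\mu$. ∎

## Appendix F. Proof of Theorem 2

It suffices to prove the bound $1-O(\varepsilon)$ for small $\varepsilon$. We choose $\gamma$ small in terms of $\varepsilon,\theta,\sigma,s$, and then choose $A$ large. Note that $N\ge A$ and $m\ge A\theta\log N$.

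By Appendix E, we may condition on a layer input $X$ that is $\omega$-normalized with $\omega\le\gamma$ and satisfies $|c_{ln}|\le\gamma$ for $l\ne n$. We may also assume $\zeta\le\gamma$ in (7). We bound the cosine matrix of the output.

**Step 1: high Hermite levels are nearly orthogonal.** Use the notation of Appendix C and (12). Given $(Q,v)$, we can write $y_i-\mathbb Ey_i=F_i(\xi^i)$. Let $\hat F_i(J)$ be the Hermite coefficients of $F_i$. By F3,
$$\mathbb E\big[F_i(\xi^i)F_j(\xi^j)\mid Q,v\big]=\sum_J\hat F_i(J)\,\rho_{ij}^{|J|}\,\hat F_j(J).$$
Each summand is a positive semidefinite matrix in $(i,j)$, by the Schur product theorem. Define
$$n=\Big\lceil\frac{\log(N/\varepsilon)}{\log(1/(2\gamma))}\Big\rceil,\qquad U_i=\sum_{|J|\ge n}\hat F_i(J)^2.$$
Let $\mathcal Q$ be the event that $|\rho_{ij}|\le2\gamma$ for all $i\ne j$. On $\mathcal Q$, and for $|J|\ge n$, the off-diagonal absolute row sums of $(\rho_{ij}^{|J|})$ are at most $\varepsilon$. That matrix is then $\succeq(1-\varepsilon)I$. Discarding the other terms gives
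$$\operatorname{Cov}(y)\succeq(1-\varepsilon)\operatorname{diag}\big(\mathbb E[U_i\mathbf 1_{\mathcal Q}]\big).\tag{13}$$

**Step 2: high levels carry almost all the variance.** Let $\xi'=\rho\,\xi^i+\sqrt{1-\rho^2}\,\xi''$, where $\rho=1-\frac1{2n}$ and $\xi''$ is a fresh standard Gaussian vector. Let $y_i'$ and $f'(i)$ be the output and selection computed from $\xi'$, with the same $Q$ and $v$. Since $\rho^n\ge1/2$, F3 gives
$$\operatorname{Cov}(y_i,y'_i)=\mathbb E\sum_J\rho^{|J|}\hat F_i(J)^2\ge\tfrac12\big(\operatorname{Var}y_i-\mathbb EU_i\big).$$
Estimate (8) applies to both $y_i$ and $y_i'$, and both selections are independent of $v$. Therefore
$$\operatorname{Var}y_i=\nu+O(\gamma),\qquad\operatorname{Cov}(y_i,y_i')\le\nu\,\mathbb P(f(i)=f'(i))+O(\gamma).$$

Let $p_l=\mathbb P(f(i)=l)$. For large $N$, (11) with $\delta=1/2$ gives $p_l\le N^{-\theta/400}$. Also $n\le2\log N/\log(1/(2\gamma))$ for large $N$. By F3,
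$$\mathbb P(f(i)=f'(i))\le\sum_lp_l^{2/(1+\rho)}\le\big(\max_lp_l\big)^{1/(4n)}\le(2\gamma)^{\theta/3200}.$$
Hence $\mathbb EU_i\ge(1-\varepsilon)\nu$ for small $\gamma$.

By (6), $\mathbb P(\mathcal Q^c)\le6N^2e^{-m\gamma^2/C}$, which is arbitrarily small for large $A$. Also $\mathbb EU_i^2\le\mathbb E(y_i-\mathbb Ey_i)^4\le C$. Cauchy–Schwarz and (13) now give
$$\operatorname{Cov}(y)\succeq(1-3\varepsilon)\nu I.$$

**Step 3: finitely many heads.** Let $M_h$ be the average of $(y-\mathbb Ey)(y-\mathbb Ey)^\top$ over the coordinates of head $h$, and let $B=H^{-1}\sum_hM_h$.

The variable $\operatorname{tr}M_h/N$ has sub-exponential norm $O(1)$. Replace $M_h$ by zero when its trace exceeds $N\log^2N$. This can only decrease $B$ in the semidefinite order. It changes $\mathbb EM_h$ by at most $CNe^{-\log^2N/C}\le\varepsilon\nu$ in norm. By F5,
$$B\succeq(1-5\varepsilon)\nu I$$
except with probability $N\exp(-H/(AN\log^2N))$.

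Let $\bar y$ be the average of $y-\mathbb Ey$ over all coordinates of the layer. By F4, except with probability $4Ne^{-H/(AN)}$, we have $\bar y_i^2\le\varepsilon\nu/N$ and $B_{ii}\le(1+\varepsilon)\nu$ for all $i$.

In case (T), the symmetry $v\mapsto-v$ gives $\mathbb Ey=0$, so $B$ is the Gram matrix $\Sigma'$ of the output. In case (L), the Gram matrix of the centered rows is $B-\bar y\bar y^\top$. In both cases, rescaling to unit diagonal gives
$$(c'_{ij})\succeq\frac{1-6\varepsilon}{1+\varepsilon}\,I.$$
Adding these failure probabilities to that of Theorem 1, over $T$ layers, completes the proof. ∎

## Appendix G. Proofs of Proposition 1 and Theorem 3

### G.1 Proof of Proposition 1

Since tanh is $1$-Lipschitz,
$$\mathcal E(X')\le\frac1H\sum_{h=1}^H\mathcal E(P_hXW_h).\tag{14}$$
For $V=XW$, we have $\mathbb E\,\mathcal E(V)=s^2\mathcal E(X)$. The operator $P_0$ preserves constants and has norm $\lambda$ on mean-zero vectors in $L^2(\pi)$. So $\mathcal E(P_0V)\le\lambda^2\mathcal E(V)$, and the claim follows by iteration. ∎

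### G.2 Proof of Theorem 3(1)

In this subsection, constants may also depend on the graph and on $\beta$. After the first layer, $q_i\le1$ and $\mathcal E\le1$. Choose $\epsilon>0$ with
$$r:=s^2(\lambda+\epsilon)^2(1+\epsilon)<1.$$

Call a head *flat* if $\beta|e_{il}-e_{in}|\le\log(1+\epsilon)$ for all $i$ and all $l,n\in\mathcal N_i$. A flat head satisfies $|P-P_0|\le\epsilon P_0$ entrywise. Then $P-P_0$ has norm at most $\epsilon$ on $L^2(\pi)$, and so
$$\mathcal E(PV)\le(\lambda+\epsilon)^2\mathcal E(V).$$
Every head, flat or not, satisfies $\mathcal E(PV)\le\mathcal E(V)/\pi_{\min}$, because $P$ does not increase the maximum norm.

**Contraction near consensus.** For both score functions, $\mathbb E|e_{il}-e_{in}|^2\le C\mathcal E(X)$. So a head fails to be flat with probability at most $C\mathcal E(X)$. Since $\mathcal E(V)$ is a nonnegative Gaussian quadratic form, $\mathbb E\,\mathcal E(V)^2\le3s^4\mathcal E(X)^2$. By (14) and Cauchy–Schwarz,
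$$\mathbb E\,\mathcal E(X')\le s^2(\lambda+\epsilon)^2\mathcal E(X)+C\mathcal E(X)^{3/2}.$$
Hence there is $\mathcal E_*>0$ such that
$$\mathbb E\,\mathcal E(X')\le r\,\mathcal E(X)\qquad\text{whenever }\mathcal E(X)\le\mathcal E_*.\tag{15}$$

**Contraction from any state.** Call a head *good* if it is flat and $\mathcal E(V)\le(1+\epsilon)s^2\mathcal E(X)$. The second condition defines a symmetric convex set of matrices $W$. By Markov's inequality, it has probability at least $\epsilon/(1+\epsilon)$.

For dot-product attention, condition on $Q$ with $\max_i|Q_i|^2\le2Nm$. For GAT, condition on $(a,a')$ with $|a|^2+|a'|^2\le4$. Each of these events has probability at least $1/2$.

Flatness then holds if finitely many centered Gaussians of bounded variance all lie in a small fixed interval around zero. These are the $e_{il}$ for dot-product attention, and the $\langle a,V_l\rangle$ and $\langle a',V_l\rangle$ for GAT. By F6, a head is good with probability at least some $p>0$, independent of $X$, $H$ and $m$. If all heads are good, (14) gives $\mathcal E(X')\le r\mathcal E(X)$.

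**Repeated trials.** Put $\varrho=\sqrt r$. Choose an integer $L\geq1$ with $r^L\le\mathcal E_*$ and $r^L\sum_{n\ge1}n\varrho^n\le\mathcal E_*/2$.

A trial first runs $L$ layers, and fails unless all their heads are good. If they are all good, then $\mathcal E\le r^L$. Let $\mathcal E_n$ be the value of $\mathcal E$ after $n$ further layers. The trial then fails at the first $n=F\ge1$ with $\mathcal E_n>\mathcal E_*\varrho^n$, and succeeds if there is no such $n$.

By (15), $\mathbb E[\mathcal E_n\mathbf 1_{F\ge n}]\le r^{L+n}$. Markov's inequality gives $\mathbb P(F=n)\le r^L\varrho^n/\mathcal E_*$. Hence
$$\mathbb P(F<\infty)\le\mathbb E[F\mathbf 1_{F<\infty}]\le\tfrac12.$$

Start at depth one, and begin a new trial after each failure. Let $\tau$ be the end of the first $L$ layers of the successful trial. Given the past, each trial succeeds with probability at least $p^{HL}/2$ and contributes at most $L+1$ to $\tau$ in expectation. Thus
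$$\mathbb E\tau\le1+2(L+1)p^{-HL}\le e^{C_1H}.$$
Finally, $\mu(X^{(\tau+n)})^2\le Hm\,\mathcal E_*\varrho^n/\pi_{\min}$ for all $n\ge0$. ∎

### G.3 Proof of Theorem 3(2)

In each head, $|\tanh((PV)_i)|\le\max_l|V_l|$. For $m\ge\log N$, F4 and a union bound give
$$\mathbb E\max_iq'_i\le\mathbb E\max_l\frac{|V_l|^2}m\le s^2\Big(1+C\sqrt{\frac{\log N}m}\Big)\max_lq_l.$$
The factor is less than one when $m/\log N$ is large in terms of $s$. The claim follows from $\mu(X)^2\le Nd\max_iq_i$. ∎

### G.4 Proof of Theorem 3(3)

**The first layer.** With probability $1-o(1)$, a given head has $|Q_i|^2\le2m$ for all $i$. On that event, its scores are conditionally Gaussian with variance at most $2$. By F4 and a union bound, for $m\ge C\log N$, the event
$$\mathcal B=\Big\{\max_{i,l}|e_{il}|>3\sqrt{\log N}\Big\}$$
has probability at most $CN^{-1/4}$. Outside $\mathcal B$,
$$P_{il}\le N^{-1}\exp\big(6\beta\sqrt{\log N}\big)\le N^{-1/4}.$$

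The inputs are orthogonal. So given $P$, the variable $z_i=(Pv)_i$ is a centered Gaussian with variance $s^2q_*\sum_lP_{il}^2$. This variance is at most $s^2N^{-1/4}$ outside $\mathcal B$, and at most $s^2$ always. By F1, $\mathbb E\max_iz_i^2\le CN^{-1/4}\log N$.

Write $D_t=\max_{i,j}D^{(t)}_{ij}$. Averaging over coordinates gives
$$\mathbb ED_1\le CN^{-1/4}\log N.\tag{16}$$

**Later layers.** The remaining argument is a version of that in [3]. Softmax is $1$-Lipschitz from $\ell^\infty$ to $\ell^1$. Comparing each row of $P$ with the uniform row gives
$$\max_{i,j}|z_i-z_j|\le2\beta\,\max_{i,l}|e_{il}-e_{i1}|\cdot\max_l|v_l-v_1|.$$
The two maxima on the right are independent. Since $q_i\le1$ and $\mathbb E\max_i|Q_i|^2\le Cm$, F1 bounds the second moment of each by $CD_t\log N$. Thus, for some $C_0\ge1$,
$$\mathbb E[D_{t+1}\mid X^{(t)}]\le C_0(\log N)^3D_t^2.$$

Put $x_t=C_0(\log N)^3D_t$ and $\epsilon_t=N^{-\frac15(3/2)^{t-1}}$, so that $\mathbb E[x_{t+1}\mid X^{(t)}]\le x_t^2$. By (16), $\mathbb P(x_1>\epsilon_1)=o(1)$. Given $x_t\le\epsilon_t$, Markov's inequality bounds the probability of $x_{t+1}>\epsilon_{t+1}$ by $\epsilon_t^{1/2}$. Since $\sum_t\epsilon_t^{1/2}=o(1)$ and $D_t\le x_t$, the claim follows. ∎
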